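\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{result}{Main Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\dom}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,\,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title[Ground state projections of gapped chains]{Ground State Projections of Gapped Chains: A Short Proof of the Factorization for Unique Ground States, and Its Limits under Degeneracy}
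\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a gapped nearest neighbor Hamiltonian on a chain. Its single site terms may be unbounded, while its interactions and their commutators with the single site terms are uniformly bounded. Ali, extending a lemma of Hastings, stated that the ground state projection is exponentially close to a product $BLR$, where $L$ and $R$ act on the two sides of a cut and $B$ acts near the cut. We give a short, self-contained proof when the ground state is unique and, more generally, when all ground states have the same energy on a left and on a right block of the chain. All three factors are spectral projections, and no time-ordered exponential or auxiliary dynamics appears. Ali's statement allows any finite degeneracy $N$ without the energy condition. We show that in this generality it is false, by an example with $N=3$ and growing site dimension, and that it becomes true with a sum of at most $N^2$ products.
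\end{abstract}

\maketitle

\section{Introduction}

The cost of storing an operator on $\HH_1\otimes\dots\otimes\HH_d$ as a tensor train \cite{Oseledets} is governed by its ranks across the cuts $\{1,\dots,j\}\,|\,\{j+1,\dots,d\}$. Near the middle of the chain these ranks are typically exponential in $d$. It is therefore useful to know which structural assumptions keep them bounded at a fixed accuracy.

In \cite{Ali}, Ali treats this question for the projection $P$ onto the ground states of a gapped nearest neighbor Hamiltonian, with possibly infinite-dimensional sites and unbounded single site terms. The main \textbf{contribution} of the present work is a simpler proof of the factorization theorem of that paper. The theorem needs a correction when the ground state is degenerate, and we supply that as well.

\subsection{Factorizations and Hierarchical Ranks}
The factorization has the form
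\[
P\approx BLR ,
\]
where $L$ acts to the left of the cut, $R$ to the right, and $B$ on $O(l)$ sites around it. The error is exponentially small in $l$, uniformly in $d$. Since $LR$ is a single tensor product across the cut, the rank of $BLR$ is at most that of $B$, and $B$ involves a number of sites that does not depend on $d$.

\subsection{Contribution}

\subsubsection*{Previous Work}
For spin chains with a unique gapped ground state, the factorization is due to Hastings \cite[Lemma 1]{Hastings}. Hamza, Michalakis, Nachtergaele and Sims \cite{HMNS} gave a detailed proof on general lattices. Matsui \cite{Matsui} and Ukai \cite{Ukai} treated infinite systems, and Ali \cite{Ali} unbounded single site terms. These proofs, which are all the ones we know, follow one scheme.
\begin{enumerate}[label=(\alph*)]
\item Split $H$ into three blocks, average each over time, and localize the averages by a Lieb--Robinson bound \cite{LR}. This gives $H\approx M_L+M_B+M_R$, and $L$, $R$ are spectral projections of $M_L$, $M_R$.
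\item In a Gaussian integral for $P$, replace $e^{\ii tH}$ by $e^{\ii t(M_L+M_B+M_R)}$ and split off $e^{\ii t(M_L+M_R)}$. What is left is a time-ordered exponential.
\item Localize the time-ordered exponential by a second propagation estimate, now for a dynamics generated by the operators $M$.
\item If a positive $B$ is wanted, pass to $B^*B$ by a further argument \cite[Lemma 4]{Hastings}, \cite[Corollary 2.3]{HMNS}.
\end{enumerate}
Step (a), which we keep, is Hastings' idea; see also \cite{HastingsLocal} and \cite[Appendix D]{Kitaev}. Squares and absolute values of time-averaged terms have been used as local constraints on a ground state in \cite[Section 8.4]{SM} and \cite{OpenAI}. Our choice of $B$ is related to these constraints, but it uses a whole family of time translates.

\subsubsection*{This Work}
All statements below are made under Assumption \ref{ass:op}, which is the assumption of \cite{Ali}.
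\begin{enumerate}[label=(\roman*)]
\item We remove steps (b), (c) and (d). We take $B$ to be a spectral projection of the mean square of the time translates of $M_B$. A single identity for $\frac{\mathrm d}{\mathrm ds}e^{\ii sH}$ then gives the factorization. The Lieb--Robinson bound is used once, for $H$ itself, and we include its short proof. Time is averaged over a bounded interval, so there are no Gaussian tails to estimate.
\item The proof covers every unique ground state. It also covers every degenerate ground space that satisfies the energy condition \eqref{eq:cond}. This is the condition that the proof in \cite{Ali} uses implicitly.
\item We do not prove the statement of \cite{Ali} for degenerate ground spaces without \eqref{eq:cond}, because it is false (Proposition \ref{prop:counter}). For arbitrary finite degeneracy $N$, our argument gives a sum of at most $N^2$ products (Proposition \ref{prop:sum}).
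\end{enumerate}

\subsection*{Outline}
Section \ref{sec:result} states the main result and compares it with \cite{Ali}. Section \ref{sec:proof} derives it from four lemmas, whose proofs are in Appendix \ref{app:proofs}. Section \ref{sec:deg} and Appendix \ref{app:counter} deal with general degeneracy and are not needed for the main result.

\section{Main Result and Discussion}\label{sec:result}

Let $\HH_1,\dots,\HH_d$ be separable complex Hilbert spaces. Put $\HH_{a,b}:=\bigotimes_{k=a}^b\HH_k$ and $\HH:=\HH_{1,d}$. Indices that fall outside the chain are dropped, and empty sums are zero. An operator is \emph{supported} on $\HH_{a,b}$ if it is the tensor product of an operator on $\HH_{a,b}$ with the identity on the other sites. Projections are orthogonal, inner products are linear in the second argument, and $\one_Y(X)$ is the spectral projection of a self-adjoint operator $X$ for the set $Y$.

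\subsection{Main Result}
Let $H=\sum_{k=1}^{d-1}H_{k,k+1}$ have lowest eigenvalue $0$, gap $\Delta E$ and interaction strength $J$, as specified in Assumption \ref{ass:op}. Let $P$ be the projection onto $\ker H$, let $N$ be its rank, and put $P_0:=P/N$. For $1\le j<d$ and $l\ge1$ we use the same three blocks as \cite{Ali}:
\begin{equation}\label{eq:blocks}
H_L:=\sum_{k\le j-l-2}H_{k,k+1},\qquad
H_B:=\sum_{|k-j|\le l+1}H_{k,k+1},\qquad
H_R:=\sum_{k\ge j+l+2}H_{k,k+1}.
\end{equation}
The \emph{energy condition} is that
\begin{equation}\label{eq:cond}
PH_LP=\alpha P\quad\text{and}\quad PH_RP=\beta P\qquad\text{for some }\alpha,\beta\in\R .
\end{equation}
It holds automatically if $N=1$. It also holds, for any $N$, if every ground state is an eigenvector of each $H_{k,k+1}$ with an eigenvalue depending only on $k$, as in frustration-free models.

\begin{result}[Theorem \ref{thm:main}]
Let Assumption \ref{ass:op} hold, and suppose that $N=1$ or, more generally, that \eqref{eq:cond} holds. Then there are projections $L$, $R$, $B$, supported on $\HH_{1,j}$, $\HH_{j+1,d}$, $\HH_{j-2l-2,\,j+2l+3}$ respectively, such that
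\begin{equation}\label{eq:main}
\|P-BLR\|\le Ce^{-cl}.
\end{equation}
The constants $C,c>0$ depend only on $\Delta E$ and $J$.
\end{result}

\subsection{Implications}

\subsubsection{The Theorem of \cite{Ali}}
Replacing $B$ by $B/N$ in \eqref{eq:main} gives $\|P_0-BLR\|\le Ce^{-cl}$ with positive operators of norm at most one. Under \eqref{eq:cond}, this is the conclusion of \cite[Theorem 3.11]{Ali}, where $B$ is allowed the larger support $\HH_{j-3l-2,\,j+3l+3}$. The prefactor $J^2$ written there is absorbed in $C$; the constants in \cite{Ali} also depend on $J$, through the Lieb--Robinson velocity. To obtain the support $\HH_{j-l,j+l}$ of the Main Result of \cite{Ali}, use $\lfloor(l-3)/2\rfloor$ in place of $l$ in \eqref{eq:blocks}--\eqref{eq:main}, and take $B=L=R=I$ if $l\le4$.

\subsubsection{Degenerate Ground States}
In \cite[Lemma 3.5]{Ali}, constants are subtracted from the blocks so that their expectations vanish in one chosen ground state. In \cite[Lemma 3.8]{Ali}, the resulting estimate is used for every ground state. One choice of constants serves all ground states exactly when \eqref{eq:cond} holds. Proposition \ref{prop:counter} shows that no other argument can close this gap.

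\subsubsection{Hierarchical Ranks}
Suppose that Assumption \ref{ass:op} holds and $\dim\HH_k\le n$ for all $k$. Then $BLR$ has rank at most $n^{4l+6}$ across the cut. By Proposition \ref{prop:sum}, even without \eqref{eq:cond}, $P_0$ is within $Ce^{-cl}$ of an operator of rank at most $N^2n^{4l+6}$ across the cut. For bounded $N$, the ranks at a fixed accuracy therefore remain independent of $d$.

\section{Proof of \eqref{eq:main}}\label{sec:proof}

We work under the hypotheses of \cite[Assumption 3.1]{Ali}.

\begin{assumption}\label{ass:op}
The self-adjoint operator $H$ has the following properties, for some $J>0$ and $\Delta E>0$.
\begin{enumerate}
\item (Locality). $H=\sum_{k=1}^{d-1}H_{k,k+1}$ with $H_{k,k+1}=H_k+H_{k+1}+\Phi_{k,k+1}$. Here $H_k$ is self-adjoint, possibly unbounded, and supported on $\HH_k$, and $\Phi_{k,k+1}$ is self-adjoint and supported on $\HH_{k,k+1}$.
\item (Bounded Interactions and Commutators). The norms of $\Phi_{k,k+1}$, $[H_k,\Phi_{k,k+1}]$ and $[\Phi_{k,k+1},H_{k+1}]$ are at most $J$.
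\item (Gap). The spectrum of $H$ lies in $\{0\}\cup[\Delta E,\infty)$, and $1\le N=\dim\ker H<\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}[Domains]\label{rem:dom}
A commutator $[X,Y]$ of self-adjoint operators is read as the form $\inp{X\xi}{Y\eta}-\inp{Y\xi}{X\eta}$ on the common domain. Since $H$ is bounded below, so is each $H_k$. A \emph{block} $A=\sum_{k=a}^bH_{k,k+1}$, with $a\le b$, is therefore self-adjoint on $\dom(A)=\bigcap_{k=a}^{b+1}\dom(H_k)\supset\dom(H)$. The cutoffs $\prod_k\one_{[-m,m]}(H_k)$ map into $\dom(H)$, and as $m\to\infty$ they converge strongly to $I$ in the graph norm of every block. Integrals of operators are taken in the strong sense.
\end{remark}

Fix $j$ and $l$. Write $\tau_t(X):=e^{\ii tH}Xe^{-\ii tH}$ and
\[
T:=\frac{l}{48J},\qquad \nu:=\Big\lfloor\frac{T\Delta E}{4}\Big\rfloor,\qquad K:=4J(1+J),\qquad
\eps:=\Big(1+\frac{K}{\Delta E}\Big)2^{-\nu}+2TKe^{-l/2}.
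\]
Thus $T$ is linear in $l$ and $\eps$ is exponentially small in $l$, with constants depending only on $\Delta E$ and $J$. Assumption \ref{ass:op} is in force throughout this section.

The gap enters through a classical filter, a convolution power of a uniform distribution.

\begin{lemma}\label{lem:filter}
There is a probability measure $\mu$ on $[0,T]$ such that $Q:=\int e^{\ii tH}\dd\mu(t)$ satisfies $\|Q-P\|\le2^{-\nu}$.
\end{lemma}

Locality enters through the Lieb--Robinson bound \cite{LR}, which is known to tolerate unbounded single site terms \cite{NRSS}.

\begin{lemma}\label{lem:lr}
Let $X$ be bounded, self-adjoint and supported on $\HH_{a,b}$. There is a strongly continuous family of bounded self-adjoint operators $X_l(t)$, supported on $\HH_{a-l,b+l}$, such that $\|\tau_t(X)-X_l(t)\|\le\|X\|e^{-l/2}$ for $0\le t\le2T$.
\end{lemma}

Together they give Hastings' step (a). We record it for all time translates $s\in[0,T]$.

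\begin{lemma}\label{lem:avg}
Let $A=\sum_{k=a}^bH_{k,k+1}$ and $0\le s\le T$. The operator $\tilde A(s):=\int\tau_{s+t}(A)\dd\mu(t)$ on $\dom(H)$ differs from $A$ by a bounded self-adjoint operator, and so extends to $\dom(A)$. There is a self-adjoint operator $M_A(s)$, supported on $\HH_{a-l-1,\,b+l+2}$, with $M_A(s)-A$ bounded and norm continuous in $s$, such that
\begin{equation}\label{eq:avg}
\|\tilde A(s)-M_A(s)\|\le\eps,\qquad \|\tilde A(s)P-PAP\|\le\eps .
\end{equation}
\end{lemma}

For the blocks \eqref{eq:blocks} we write $\tilde H_L(s)$, $M_L(s)$ and so on, and we omit $s$ when $s=0$. Then $M_L$, $M_R$ and $M_B(s)$ are supported on $\HH_{1,j}$, $\HH_{j+1,d}$ and $\HH_{j-2l-2,\,j+2l+3}$.

The next lemma replaces steps (b)--(d). Time averaging leaves $H$ unchanged, so $H=\tilde H_L+\tilde H_B+\tilde H_R$. Also $e^{\ii sH}\tilde H_B=\tilde H_B(s)e^{\ii sH}$. Hence, on $\dom(H)$,
\begin{equation}\label{eq:key}
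-\ii\frac{\mathrm d}{\mathrm ds}e^{\ii sH}=\tilde H_B(s)\,e^{\ii sH}+e^{\ii sH}\big(\tilde H_L+\tilde H_R\big).
\end{equation}
The idea is to multiply \eqref{eq:key} by $LR$ on the right, which makes the second term small, and by $B$ on the left, which makes the first term small. Then $Be^{\ii sH}LR$ is almost constant on $[0,T]$. Its value at $s=0$ is $BLR$, and its $\mu$-average is almost $BPLR$.

\begin{lemma}\label{lem:B}
Let $\eps\le\delta\le1$ and $\alpha,\beta\in\R$. Let $L$ and $R$ be spectral projections of $M_L$ and $M_R$ for Borel subsets of $[\alpha-\delta,\alpha+\delta]$ and $[\beta-\delta,\beta+\delta]$, respectively. Then there is a projection $B$, supported on $\HH_{j-2l-2,\,j+2l+3}$, such that
\[
\|BLR-PLR\|\le(6T+9)\sqrt\delta .
\]
\end{lemma}

It remains to choose $L$ and $R$ so that $PLR\approx P$. This is the only place where \eqref{eq:cond} is used.

\begin{theorem}\label{thm:main}
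Let Assumption \ref{ass:op} hold, let $1\le j<d$ and $l\ge1$, and suppose \eqref{eq:cond}, which is automatic for $N=1$. Then there are projections $L$, $R$, $B$, supported on $\HH_{1,j}$, $\HH_{j+1,d}$, $\HH_{j-2l-2,\,j+2l+3}$ respectively, such that
\[
\|P-BLR\|\le(6T+13)\,\eps^{1/4}\le Ce^{-cl},
\]
where $C,c>0$ depend only on $\Delta E$ and $J$.
\end{theorem}

\begin{proof}
If $\eps>1$, take $B=L=R=I$. Otherwise put $\delta:=\sqrt\eps$ and
\[
L:=\one_{[\alpha-\delta,\alpha+\delta]}(M_L),\qquad R:=\one_{[\beta-\delta,\beta+\delta]}(M_R).
\]
By \eqref{eq:avg} and \eqref{eq:cond}, $\|(M_L-\alpha)P\|\le2\eps$. The spectral theorem gives $\|(I-L)P\|\le2\eps/\delta=2\delta$, and the same holds for $R$. Hence $\|P-PLR\|\le4\delta$, and Lemma \ref{lem:B} finishes the proof.
\end{proof}

\section{Degenerate Ground States}\label{sec:deg}

Without \eqref{eq:cond}, we apply Lemma \ref{lem:B} once for each pair of possible block energies.

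\begin{proposition}\label{prop:sum}
Let Assumption \ref{ass:op} hold, and let $1\le j<d$ and $l\ge1$. There are at most $N^2$ triples of projections $(B_\gamma,L_\gamma,R_\gamma)$, supported as in Theorem \ref{thm:main}, such that, with the same constants $C$ and $c$,
\[
\Big\|P_0-\frac1N\sum_\gamma B_\gamma L_\gamma R_\gamma\Big\|\le Ce^{-cl}.
\]
\end{proposition}

\begin{proof}
As before we may assume $\eps\le1$, and we put $\delta:=\sqrt\eps$. Let $\alpha_a$ and $\beta_b$ run over the distinct eigenvalues of $PH_LP$ and $PH_RP$ on $\ker H$. Partition $\bigcup_a[\alpha_a-\delta,\alpha_a+\delta]$ into Borel sets $Y_a\subset[\alpha_a-\delta,\alpha_a+\delta]$. Put $L_a:=\one_{Y_a}(M_L)$ and $L:=\sum_aL_a$, and define $R_b$ and $R$ likewise.

As in the proof of Theorem \ref{thm:main}, $\|(I-L)\psi\|\le2\delta$ for each unit eigenvector $\psi\in\ker H$ of $PH_LP$. So $\|(I-L)P\|\le2\sqrt N\delta$, and the same holds for $R$. Therefore $\|P-PLR\|\le4\sqrt N\delta$.

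Let $B_{ab}$ be given by Lemma \ref{lem:B} for $L_a$ and $R_b$. The projections $L_aR_b$ are mutually orthogonal and there are at most $N^2$ of them. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{a,b}B_{ab}L_aR_b-PLR\Big\|=\Big\|\sum_{a,b}(B_{ab}-P)L_aR_b\Big\|\le N(6T+9)\sqrt\delta .
\]
Add the two bounds and divide by $N$.
\end{proof}

A single product does not suffice in general, even if $B$ may act on all sites except the two ends.

\begin{proposition}\label{prop:counter}
There is an absolute constant $J$ with the following property. For all $d\ge3$ and $1\le j<d$, there is a Hamiltonian on finite-dimensional spaces $\HH_k$ that satisfies Assumption \ref{ass:op} with $H_k=0$, $\Delta E=1$ and $N=3$, and for which
\[
\|P_0-BLR\|\ge10^{-5}
\]
whenever $L$, $R$, $B$ are self-adjoint, of norm at most one, and supported on $\HH_{1,j}$, $\HH_{j+1,d}$, $\HH_{2,d-1}$ respectively.
\end{proposition}

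The proof is in Appendix \ref{app:counter}. Taking $j=\lfloor d/2\rfloor$, $l=\lfloor d/8\rfloor$ and $d\to\infty$ contradicts the unrestricted form of \cite[Theorem 3.11]{Ali}.

The site dimension in the example grows with $d$, which \cite{Ali} permits. One may also take every $\HH_k$ equal to $\ell^2$: tensor each site with $\ell^2$ and add the term $I-\proj0$ on the new factor. We make no claim about a single product when \eqref{eq:cond} fails and the constants may depend on a fixed finite site dimension.

\appendix

\section{Proofs for Section \ref{sec:proof}}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Let $\mu$ be the law of a sum of $\nu$ independent random variables, each uniform on $[0,4/\Delta E]$. Then $\int e^{\ii t\lambda}\dd\mu(t)$ equals $1$ at $\lambda=0$. For $\lambda\ge\Delta E$ its modulus is at most $(\Delta E/(2\lambda))^\nu\le2^{-\nu}$. Apply the spectral theorem.
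\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lr}]
This is the standard iteration. For $m\ge0$, obtain $H^{(m)}$ from $H$ by deleting each $\Phi_{k,k+1}$ with $\{k,k+1\}\not\subset\{a-m,\dots,b+m\}$. Put $X_m(t):=e^{\ii tH^{(m)}}Xe^{-\ii tH^{(m)}}$ and $X_{-1}:=0$. Then $X_m(t)$ is supported on $\HH_{a-m,b+m}$, and it equals $\tau_t(X)$ for $m\ge d$.

For $m\ge1$, the operator $V_m:=H^{(m)}-H^{(m-1)}$ has norm at most $2J$ and commutes with $X_{m-2}(r)$. Duhamel's formula gives
\[
\|X_m(t)-X_{m-1}(t)\|\le\int_0^t\big\|[V_m,X_{m-1}(r)]\big\|\dd r\le4J\int_0^t\|X_{m-1}(r)-X_{m-2}(r)\|\dd r .
\]
By induction, the left side is at most $\|X\|(4Jt)^m/m!$. Finally, $\sum_{m>l}(4Jt)^m/m!\le e^{4eJt-l}\le e^{-l/2}$ for $t\le2T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Only the two ends of the block contribute to $D:=\ii[H,A]$. The left end contributes $\ii$ times
\[
[H_{a-1,a},H_{a,a+1}]=[H_a,\Phi_{a,a+1}]+[\Phi_{a-1,a},H_a]+[\Phi_{a-1,a},\Phi_{a,a+1}],
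\]
and the right end is similar. So $D$ is self-adjoint, supported on $\HH_{a-1,b+2}$, and $\|D\|\le K$. Differentiating $\inp{e^{-\ii tH}\xi}{Ae^{-\ii tH}\eta}$ for $\xi,\eta\in\dom(H)$ gives $\tau_t(A)=A+\int_0^t\tau_r(D)\dd r$ on $\dom(H)$. Hence
\[
\tilde A(s)=A+\int\!\!\int_0^{s+t}\tau_r(D)\dd r\dd\mu(t).
\]
Define $M_A(s)$ by the same formula, with $\tau_r(D)$ replaced by $D_l(r)$ from Lemma \ref{lem:lr}. It has the stated properties, and $\|\tilde A(s)-M_A(s)\|\le2TKe^{-l/2}\le\eps$.

For $\psi\in\ker H$, the definition of $D$ says that $A\psi\in\dom(H)$ and $\ii HA\psi=D\psi$. So $\|(I-P)AP\|\le K/\Delta E$ by the gap. Moreover,
\[
\tilde A(s)P=e^{\ii sH}QAP=PAP+e^{\ii sH}(Q-P)(I-P)AP .
\]
By Lemma \ref{lem:filter}, the last term has norm at most $2^{-\nu}K/\Delta E\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:B}]
Subtract $\alpha$ from $H_L$, subtract $\beta$ from $H_R$, and add $\alpha+\beta$ to $H_B$. Shift their averaged and localized versions in the same way. This preserves \eqref{eq:avg} and \eqref{eq:key}, so we may assume $\alpha=\beta=0$. The range of $LR=RL$ lies in $\dom(H_L)\cap\dom(H_R)$, and by \eqref{eq:avg} the operator $W:=\tilde H_L+\tilde H_R$ satisfies
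\begin{equation}\label{eq:W}
\|WLR\|\le2(\delta+\eps)\le4\delta .
\end{equation}

\emph{Definition of $B$.} Let $S\ge0$ be the self-adjoint operator on $\dom(H_B)$ with
\[
\|S\xi\|^2=\frac1T\int_0^T\|M_B(s)\xi\|^2\dd s,\qquad\text{and put}\qquad B:=\one_{[0,\sqrt\delta]}(S).
\]
The quadratic form on the right is closed, because $M_B(s)-H_B$ is uniformly bounded. Every densely defined, closed, nonnegative form equals $\|S\xi\|^2$ for a unique self-adjoint $S\ge0$ with the same domain \cite[Chapter VI, \S2]{Kato}. Unitaries acting outside $\HH_{j-2l-2,\,j+2l+3}$ preserve the form and hence commute with $B$. So $B$ has the required support.

\emph{$BLR$ is close to $BPLR$.} Let $\xi$ be a unit vector. Since $\|SB\|\le\sqrt\delta$, the Cauchy--Schwarz inequality and \eqref{eq:avg} give
\begin{equation}\label{eq:HB}
\int_0^T\|\tilde H_B(s)B\xi\|\dd s\le T(\sqrt\delta+\eps)\le2T\sqrt\delta .
\end{equation}
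Integrating \eqref{eq:key}, we find for $\eta\in\dom(H)$ and $0\le t\le T$ that
\[
\inp{B\xi}{(e^{\ii tH}-I)\eta}=\ii\int_0^t\Big(\inp{\tilde H_B(s)B\xi}{e^{\ii sH}\eta}+\inp{B\xi}{e^{\ii sH}W\eta}\Big)\dd s .
\]
By Remark \ref{rem:dom}, this extends to $\eta\in\dom(H_L)\cap\dom(H_R)$, and so to the range of $LR$. Now \eqref{eq:W} and \eqref{eq:HB} yield $\|B(e^{\ii tH}-I)LR\|\le6T\sqrt\delta$. Averaging over $\mu$ and using Lemma \ref{lem:filter},
\[
\|BLR-BPLR\|\le6T\sqrt\delta+\eps\le(6T+1)\sqrt\delta .
\]

\emph{$BPLR$ is close to $PLR$.} By \eqref{eq:avg}, $M_B(s)P$ is within $2\eps$ of $PH_BP=-PH_LP-PH_RP$. By the adjoint of \eqref{eq:avg}, the latter is within $2\eps$ of $-PW$. With \eqref{eq:W} we get $\|M_B(s)PLR\|\le8\delta$ for all $s\in[0,T]$. Thus $\|SPLR\|\le8\delta$, and the spectral theorem gives $\|(I-B)PLR\|\le8\sqrt\delta$. Adding the two estimates proves the lemma.
\end{proof}

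\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

We construct an excited state that agrees with one ground state on the left of the cut, with a second on the right, and with a third on all interior sites. To this end, site $1$ has to learn a bit $y$ stored at site $d$ while the interior learns nothing. A token carries a random key to site $d$ and brings back the sum of the key and $y$, as in a one-time pad.

The token moves by a biased Feynman--Kitaev clock \cite{BC,CLN}, and the gap is controlled by a product of two layers of projections, as in the detectability lemma \cite{DL}. Large sites with bounded interactions were used for a different counterexample in \cite{AHLNSV}. We use the standard inequality
\begin{equation}\label{eq:two}
\|F+F'\|\le1+\|FF'\|\qquad\text{for projections }F,F'.
\end{equation}

\subsection*{Step 1: One Token}
Fix $y\in\{0,1\}$ and $\theta:=1/6$. Take $2d$ cells, each with orthonormal basis $\circ,0,1,\bullet$. Cells $k$ and $2d+1-k$ belong to site $k$. Site $1$ also holds a qubit, the key.

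Forbid $\circ$ in the first cell and $\bullet$ in the last. On consecutive cells, forbid every pair except $\bullet\bullet$, $\bullet0$, $\bullet1$, $0\circ$, $1\circ$, $\circ\circ$. The allowed configurations span a space $\mathcal V$, which we identify with $\C^{2d}\otimes\C^4$ by
\[
e_p\otimes\ket{b,r}:=\ket{\bullet^{p-1},\ b\oplus y[p>d],\ \circ^{2d-p}}\otimes\ket r_{\rm key},\qquad1\le p\le2d,\quad b,r\in\{0,1\}.
\]
Here $\oplus$ is addition modulo $2$, and $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise.

For $1\le p<2d$, let $q_p$ act on cells $p,p+1$ as the projection onto the span of the two vectors $\ket{\bullet,\,b\oplus y[p=d]}-\theta\ket{b,\circ}$, $b\in\{0,1\}$. Let $q_0$ act on cell $1$ and the key as the projection onto the orthogonal complement of $\omega:=(\ket{0,0}+\ket{1,1})/\sqrt2$ in the span of the $\ket{b,r}$. These operators preserve $\mathcal V$. There, $q_p$ projects onto $\C(e_{p+1}-\theta e_p)\otimes\C^4$ for $p\ge1$, and $q_0$ projects onto $\C e_1\otimes\omega^\perp$. Their common kernel in $\mathcal V$ is spanned by the unit vector
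\[
\psi_y\propto\sum_{p=1}^{2d}\theta^{p-1}e_p\otimes\omega .
\]

Let $F_{\rm e}$ and $F_{\rm o}$ project onto the common kernels in $\mathcal V$ of the $q_p$ with $p$ even and with $p$ odd. Each of $F_{\rm e}$, $F_{\rm o}$ and $\proj{\psi_y}$ is within $\theta$ in norm of its value at $\theta=0$. For the first two, this is a computation in $2\times2$ blocks. For the third, it follows from $\sum_p\theta^{2(p-1)}\le(1-\theta^2)^{-1}$. At $\theta=0$ we have $F_{\rm e}F_{\rm o}=\proj{\psi_y}$. Hence, at $\theta=1/6$,
\begin{equation}\label{eq:layers}
\big\|F_{\rm e}F_{\rm o}-\proj{\psi_y}\big\|\le3\theta=\tfrac12 .
\end{equation}

\subsection*{Step 2: Many Tokens}
Take $m$ copies of this system on the same $d$ sites, all with the same $y$, and put $\Psi_y:=\psi_y^{\otimes m}$. Let
\[
G_y:=\sum_q\big(I-(I-q)^{\otimes m}\big),
\]
where $q$ runs over the $q_p$ and over the projections onto the forbidden patterns, one for each end cell and one for each pair of consecutive cells. Each summand is a projection on one site or on two neighboring sites. The number of summands touching a site is bounded by an absolute constant. We claim that
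\begin{equation}\label{eq:G}
G_y\Psi_y=0,\qquad G_y\ge\tfrac12\big(I-\proj{\Psi_y}\big).
\end{equation}
The first statement is clear. All summands preserve $\mathcal V^{\otimes m}$, and on its orthogonal complement the forbidden patterns give $G_y\ge I$. On $\mathcal V^{\otimes m}$ we have $G_y\ge2I-F_{\rm e}^{\otimes m}-F_{\rm o}^{\otimes m}$, since the $q_p$ of equal parity commute. By \eqref{eq:layers}, $F_{\rm e}F_{\rm o}$ is the direct sum of the identity on $\C\psi_y$ and an operator of norm at most $\frac12$. So $F_{\rm e}^{\otimes m}F_{\rm o}^{\otimes m}$ has norm at most $\frac12$ on $\Psi_y^\perp$, and \eqref{eq:two} gives \eqref{eq:G}.

Let $Z$ project onto the configurations in which, in at least one copy, cell $2d$ holds a bit different from the key. It is supported on site $1$, and $Z\Psi_0=0$. In $\psi_1$ this event has positive probability, so we can fix $m$ with $\|(I-Z)\Psi_1\|\le\frac12$. By \eqref{eq:G} and \eqref{eq:two},
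\begin{equation}\label{eq:GZ}
G_1+Z\ge\tfrac12\big(2I-\proj{\Psi_1}-(I-Z)\big)\ge\tfrac14I .
\end{equation}
Finally, let $U$ be the unitary that, in each copy, flips the key if cell $d$ holds $\bullet$, that is, if $p>d$. It acts only on sites $1$ and $d$, and $U\Psi_0=\Psi_1$.

\subsection*{Step 3: The Hamiltonian}
Store $y$ in an additional qubit at site $d$, and add a qubit $f_k$ to each site $k$. We use the same letters for the corresponding diagonal operators with eigenvalues $0$ and $1$. Let $G$ act as $G_y$ when the stored bit is $y$. Only $q_d$ depends on $y$, and it acts on site $d$, so $G$ is still a nearest neighbor operator. Put
\[
H:=I-f_1-f_d-y+8\Big(G+f_1Z+f_dy+f_jf_{j+1}+\sum_{k\ne j}(f_k-f_{k+1})^2\Big).
\]
Parts (1) and (2) of Assumption \ref{ass:op} hold with $H_k=0$ and an absolute constant $J$.

The bits $f_k$ and $y$ commute with $H$, so we may fix their values. If one of the last three terms in the bracket is nonzero, then $H\ge6$. Otherwise $f$ is constant on each side of the cut, and five cases remain:
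\[
\begin{array}{c|ccccc}
(f_1,f_d,y)&(0,0,0)&(1,0,0)&(0,1,0)&(0,0,1)&(1,0,1)\\\hline
H&I+8G_0&8(G_0+Z)&8G_0&8G_1&8(G_1+Z)-I
\end{array}
\]
By \eqref{eq:G} and \eqref{eq:GZ}, $H\ge1$ in the first and last case. Each of the three middle cases has exactly one state of energy $0$, and the rest of its spectrum is at least $4$. Thus $N=3$ and $\Delta E=1$.

Let $\phi$ be $\Psi_0$ with all bits $f_k$ and $y$ equal to $0$. It has energy $1$, so $P\phi=0$. Each of the following unitaries maps $\phi$ to a ground state:
\begin{enumerate}[label=(\roman*)]
\item flipping $f_{j+1},\dots,f_d$, which commutes with every admissible $L$;
\item flipping $f_1,\dots,f_j$, which commutes with every admissible $R$;
\item flipping $y$ and applying $U$, which commutes with every admissible $B$.
\end{enumerate}

\subsection*{Step 4: The Lower Bound}
Let $B,L,R$ be as in the proposition and put $\kappa:=\|P/3-BLR\|$. Taking adjoints, we also have $\|P/3-LRB\|=\kappa$. Let $\rho:=1/18$, and for $X\in\{B,L,R\}$ let $X':=\one_{[\rho,\infty)}(|X|)$.

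Since $L$ and $R$ commute, $P$ is within $3\kappa$ of three times a product of $B,L,R$ that begins with $X$. Hence $\|(I-X')P\|\le3(\rho+\kappa)$. Using the unitary from (i)--(iii) that commutes with $X$, we obtain
\[
\|(I-X')\phi\|\le3(\rho+\kappa).
\]

Both $BP$ and $PB$ are within $3\kappa$ of $3BLRB$, so $\|[B,P]\|\le6\kappa$. Also $\|(I-P)BLR\|\le\kappa$. Therefore $\|B(I-P)LR\|\le7\kappa$. Each $X'$ is $X$ times a function of $X$ of norm at most $1/\rho$, and so $\|B'(I-P)L'R'\|\le7\kappa\rho^{-3}$. It follows that
\[
1=\inp{\phi}{(I-P)\phi}\le7\kappa\rho^{-3}+9(\rho+\kappa)=\tfrac12+40833\,\kappa .
\]
Thus $\kappa>10^{-5}$. \qed

\end{document}
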